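# The final iterate of subgradient descent on minimum cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a minimum cut is computed by running subgradient descent on its convex relaxation, the total variation of the graph. Does the final iterate lose the factor $\log T$ that it loses on worst-case convex functions? We prove that it can, already on the *unweighted square grid*. With the standard step sizes, there is a choice of subgradients that starts at an optimum and has error $\Omega(\log(T)/\sqrt T)$ after $T$ steps, in the usual normalization. For total variation denoising on the grid, which is strongly convex, the error is $\Omega(\log(T)/T)$. Both bounds are tight. Grids also force error $\Omega(\sqrt{\log(T)/T})$ for every constant step size and, infinitely often, for every non-increasing schedule.

These runs use the freedom to break ties. On weighted graphs that freedom is unnecessary: we give a minimum cut instance whose objective is differentiable at every iterate and whose final iterate still has error $\Omega(\log(T)/\sqrt T)$.

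## 1 Introduction

The classical guarantees for subgradient descent concern an average of its iterates. A suitable average has error $O(1/\sqrt T)$ for Lipschitz convex functions and $O(1/T)$ for strongly convex ones [RSS12]. Shamir [Sha12] asked whether the final iterate is as good. Shamir and Zhang [SZ13] showed that it is worse by at most a factor $\log T$. Harvey, Liaw, Plan and Randhawa [HLPR19] showed that this factor is needed, even without noise.

Much more is now known about the worst case. Step sizes designed for a known horizon remove the logarithm [JNN19, ZG25]. The best constant step size gives $\Theta(\sqrt{\log(T)/T})$ [ZG25], and so does the best schedule that does not know the horizon [KS26]. In dimension $d$ the factor $\log T$ becomes $\min\{d,\log T\}$ [BCCP26a], which improves a lower bound of [LL21]. Stochastic versions of the fixed-dimensional problem are treated in [BCCP26b, CC26].

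Each of these lower bounds uses a function invented for the purpose. They do not say whether the logarithm occurs in the problems that make non-smooth optimization interesting. One such problem, offered as motivation in [HLPR19], is minimum $s$-$t$ cut. Subgradient descent on the convex relaxation is a standard algorithm for it, and for submodular minimization in general [Bac13, CLSW17]. We therefore ask:

> Is the final iterate suboptimal for minimum cut?

The known constructions do not transfer. In the function of [HLPR19], each of $T$ coordinates takes a turn at carrying a constant fraction of the Lipschitz constant. In a cut objective only $O(1)$ coordinates can do so (see Section 4). In an unweighted graph, moreover, there are no coefficients to tune.

We show that the answer is nevertheless yes. The graph can be the square grid, with the terminals attached to its left and right sides. This single family matches, up to constants, the deterministic lower bounds of [HLPR19], the constant-step lower bound of [ZG25], and the lower bound of [KS26] for non-increasing schedules. Two dimensions are needed, since on a path the final iterate loses nothing. To our knowledge, no super-constant separation between the final iterate and the average was known for any family of cut objectives.

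Our run on the grid makes heavy use of ties. We therefore give a second construction, on a weighted graph, in which no tie ever occurs. Hence no rule for selecting subgradients removes the logarithm from minimum cut.

## 2 Preliminaries

Consider an undirected graph with non-negative edge weights, two terminals and $n$ other vertices. Fix the values $0$ and $1$ at the terminals. The *cut objective* is
$$f(x)=\sum_{\text{edges }ab}w_{ab}\,|x_a-x_b|,\qquad x\in[0,1]^n .$$
It equals the expected weight of the cut obtained by thresholding $x$ at a uniformly random level. Thus $f^*=\min f$ is the weight of a minimum cut. A subgradient is obtained by assigning to each edge the sign of $x_a-x_b$, where a *tied* edge ($x_a=x_b$) may receive any sign in $[-1,1]$.

> **Algorithm 1 (projected subgradient descent).** Given a closed convex set $\mathcal X$, a point $x_1\in\mathcal X$ and step sizes $\eta_t>0$, repeat for $t=1,\dots,T$: obtain $g_t\in\partial f(x_t)$ and set $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_tg_t)$.

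A *run* is an execution with any valid subgradients, which may depend on the past. Let $D$ bound the diameter of $\mathcal X$, and let $G$ bound the norms of the subgradients. The *standard step sizes* are $\eta_t=D/(G\sqrt t)$. With them, in every run, the average iterate has error $O(DG/\sqrt T)$ and the final iterate has error $O(DG\log(T)/\sqrt T)$ [SZ13]. The letters $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm.

**The grid.** The $L\times L$ grid has vertices $(i,j)$, where $i$ is the column and $j$ is the row. One terminal is joined to all of column $1$ and the other to all of column $L$. Accordingly we write $x(0,j)=0$ and $x(L+1,j)=1$. All weights are $1$. We call the cut objective $f_L$ and take
$$\mathcal X=[0,1]^{L\times L},\qquad D=L,\qquad G=4L .$$
Each row contributes at least $1$ to $f_L$, so $f_L^*=L$.

For a column vector $z$, let $v(z)=\sum_j|z_{j+1}-z_j|$. For an array, $v$ denotes the sum of this quantity over the columns. A column vector lies in $\partial v(0)$ exactly when its entries sum to $0$ and its partial sums lie in $[-1,1]$. Since $v$ is a seminorm,
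$$\partial v(z)=\{\gamma\in\partial v(0):\langle\gamma,z\rangle=v(z)\}.$$
For every array $\gamma\in\partial v(0)$ we have
$$f_L(x)-f_L^*\ \ge\ v(x)\ \ge\ \langle\gamma,x\rangle. \tag{1}$$

A *pressure* on a row is a function $\pi:\{0,\dots,L\}\to\mathbb R$, where $\pi(i)$ belongs to the edge $(i,i+1)$. Define
$$\nabla\pi(i)=\pi(i-1)-\pi(i),\qquad \Sigma z(i)=\sum_{1\le i'\le i}z(i').$$
Then $\nabla\Sigma z=-z$. On arrays, both operators act row by row.

## 3 Our Contributions

In all statements, $T$ is sufficiently large.

### 3.1 Lower bounds on the square grid

**Theorem 3.1.** *There are $L=\Theta(\sqrt T)$ and a run of Algorithm 1 on $f_L$, with the standard step sizes and starting at a minimizer, such that*
$$f_L(x_{T+1})-f_L^*\ \ge\ c\,DG\,\frac{\log T}{\sqrt T}.$$
*In the same run, every convex combination of the last $K$ iterates has error at least $c\,DG\,(\log(T/K)-C)/\sqrt T$.*

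Here $DG/\sqrt T=\Theta(f_L^*)$. So random thresholding turns the average iterate into an $O(1)$-approximate minimum cut in expectation, whereas for the final iterate the ratio is $\Omega(\log n)$.

Adding a quadratic term gives the anisotropic form of total variation denoising [ROF92], with prescribed values on two sides of the image.

**Theorem 3.2.** *Let $C/T\le\lambda\le1/\sqrt T$. There are $L=\Theta(\lambda T)$ and $b\in\mathcal X$ such that the following holds. The function $F(x)=f_L(x)+\frac\lambda2\|x-b\|^2$ is minimized at $b$, and some run on $F$ from $x_1=b$ with $\eta_t=1/(\lambda t)$ has*
$$F(x_{T+1})-F(b)\ \ge\ c\,\frac{L^2\log(\lambda T)}{\lambda T}.$$

The function $F$ is $\lambda$-strongly convex and $5L$-Lipschitz on $\mathcal X$. The bound therefore matches [SZ13] whenever $\lambda T\ge T^{\Omega(1)}$.

For given step sizes, let $\mathcal E_T$ be the supremum of $(f_L(x_{T+1})-f_L^*)/(DG)$ over all $L$, all starting points and all runs.

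**Theorem 3.3.** *Every constant step size, even one depending on $T$, has $\mathcal E_T\ge c\sqrt{\log(T)/T}$. Every infinite non-increasing sequence of step sizes satisfies the same inequality for infinitely many $T$.*

Both parts are tight, by the general upper bounds in [ZG25, KS26].

### 3.2 A lower bound without ties

**Theorem 3.4.** *There are a weighted graph with at most $T^3$ vertices, a point $x_1$, and numbers $D,G$ with the following properties. The cut objective $f$ is $G$-Lipschitz, and the set $\mathcal X=\{x\in[0,1]^n:\|x-x_1\|\le D/2\}$ contains a point of value $f^*$. When Algorithm 1 is run on $\mathcal X$ with the standard step sizes, $f$ is differentiable at every iterate, the projection is never active, and*
$$f(x_{T+1})-f^*\ \ge\ c\,DG\,\frac{\log T}{\sqrt T}.$$

### 3.3 Paths

**Proposition 3.5.** *On an unweighted path whose endpoints are the terminals, take $\mathcal X=[0,1]^n$, $D=\sqrt n$ and $G=2\sqrt n$. Every run with the standard step sizes has final error $O(DG/\sqrt T)$.*

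**Remark 3.6.** Our bounds concern the value of $f$, and hence a random threshold cut. They say nothing about the best threshold. They use the Euclidean metric on vertex values, rather than the electrical metric of [LRS13]. We do not know whether the unweighted grid remains hard under a fixed rule such as $\operatorname{sgn}(0)=0$. No constants have been optimized.

## 4 Techniques

**Why a new construction is needed.** For a non-terminal vertex $a$, let $d_a$ be the weight of its edges to other non-terminals. Let $c_a$ be the net contribution of its terminal edges to the gradient. At a uniformly random point of the cube, the gradient satisfies $\mathbb E[g_a\mid x_a]=c_a+d_a(2x_a-1)$. Hence
$$G^2\ \ge\ \sum_a\big(c_a^2+d_a^2/3\big)\ \ge\ \tfrac14\sum_a(|c_a|+d_a)^2 .$$
A coordinate is thus charged to $G$ whether or not it is currently in use. Like [BCCP26a], we climb in $\Theta(\log T)$ stages of geometrically decreasing length, powered by oscillation across a kink. There each stage receives new directions in which to oscillate. Here the same vertices power every stage.

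**An ideal flow.** Pretend that we may apply an arbitrary small pressure to each horizontal edge, while the vertical edges follow the subgradient flow of $v$. We use the pressure to build up a sum of square waves in the vertical direction. The $k$th wave has frequency $3^k$ and amplitude of order $3^{-k}$, so all waves contribute equally to $v$. Where a wave is absent its edges are tied, and ties can generate it. Pressure carries the generated amplitude sideways, which keeps most of the ties in place. At the end of the stage the stored amplitude is spread out evenly, so the horizontal distortions of different stages do not accumulate.

**Pressure from ties.** On the grid, every row is a staircase. One or two vertices hop back and forth across each breakpoint, and their recoil pushes the neighboring treads apart. The choice between one and two controls the pressure. We make this choice by the error-feedback rule of sigma-delta quantization. The run then follows the ideal flow by monotonicity of $\partial v$, which is the classical stability argument for subgradient flows [Bré73].

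**Pressure without ties.** On a weighted graph, we let a light vertex bounce between two heavy clusters with slightly unequal jumps. A tiny force on that vertex determines how often it bounces, and so controls a pressure of constant size. Tiny forces can be scheduled in advance at negligible cost in $D$ and $G$.

## 5 The ideal flow

Fix $\varepsilon=10^{-7}$. Let $N$ be a large integer, let $R=2\cdot3^N$, and let $L\ge R^3$ be a multiple of $R$. Divide the rows into $R$ *strips* of $L/R$ consecutive rows. An array is *strip-constant* if rows in the same strip are equal. Time is denoted by $s\le0$, so that the flow ends at time $0$.

**Lemma 5.1.** *There is an absolute constant $\alpha\in(0,1)$ such that the following holds for every $0\le k_0\le N$. There are strip-constant arrays $u(s)$, $\Gamma(s)$ and pressures $P(s)$, with $u$ continuous and piecewise linear in $s$, such that:*

**(a)** *$\dot u=-\Gamma+\nabla P$, where $\Gamma(s)\in\partial v(u(s))$ and $\|\Gamma\|_\infty\le R/L$.*

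**(b)** *$\|P\|_\infty\le\varepsilon$. Horizontally adjacent entries of $u$ differ by at most $\varepsilon/L$, with $u=0$ in columns $0$ and $L+1$.*

**(c)** *All three vanish until a starting time, which is later than $-9^{-k_0}L$. The remaining time consists of at most $2N+2$ phases, each of length $\Omega(L/R^2)$, and $P$ is constant during each phase.*

**(d)** *There is an array $\gamma\in\partial v(0)$ with $\|\gamma\|_\infty\le R/L$ such that, for $k_0\le k\le N$ and $|s|\le\alpha^29^{-k}L$,*
$$\langle\gamma,u(s)\rangle\ \ge\ \tfrac14\alpha^3L\,(k-k_0).$$

The rest of this section proves the lemma.

**Square waves.** For $0\le k\le N$, define the column vector
$$\phi_k(j)=(-1)^k\operatorname{sgn}\cos\big(3^k\pi(j-\tfrac12)/L\big).$$
Its maximal constant segments have length $L/3^k$, except for the first and last, which are half as long. On each such segment of $\phi_{k-1}$, the vector $\phi_k$ agrees with $\phi_{k-1}$ in two thirds of the entries. Therefore
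$$v(\phi_l)=2\cdot3^l,\qquad\langle\phi_l,\phi_k\rangle=3^{l-k}L\quad(l\le k). \tag{2}$$
Put $\phi_k^-=\phi_{k-1}$ for $k>k_0$, and $\phi_{k_0}^-=0$. Define
$$\gamma_k=\frac{2\cdot3^k}{L}\,\phi_k,\qquad\tilde\gamma_k=\frac{3^k}{L}\,(\phi_k^--\phi_k).$$

**Claim 5.2.** *Let $z=\sum_{l=k_0}^ka_l\phi_l$ with all $a_l\ge0$. Then $\gamma_k\in\partial v(z)$. If $a_k=0$, then also $\tilde\gamma_k\in\partial v(z)$.*

*Proof.* The partial sums of $\gamma_k$ oscillate between $-1$ and $1$ and end at $0$, so $\gamma_k\in\partial v(0)$. Let $k>k_0$. On each constant segment of $\phi_{k-1}$, the nonzero entries of $\tilde\gamma_k$ have the sign of $\gamma_{k-1}$, and the two vectors have the same sum. So $\tilde\gamma_k\in\partial v(0)$. This also holds for $\tilde\gamma_{k_0}=-\gamma_{k_0}/2$.

By (2), we have $\langle\gamma_k,\phi_l\rangle=v(\phi_l)$ for $l\le k$, and $\langle\tilde\gamma_k,\phi_l\rangle=v(\phi_l)$ for $k_0\le l<k$. In either case the inner product with $z$ equals $\sum_la_lv(\phi_l)\ge v(z)$. It is also at most $v(z)$, so equality holds. ∎

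Moving along $-\gamma_k$ erodes the $k$th wave, whereas moving along $-\tilde\gamma_k$ creates it.

**Explicit description of the flow.** We first use a continuous horizontal coordinate $\xi\in\mathbb R$ and an unscaled time $\tau$. Define
$$I_k=\{\xi:|\xi|<1+6\cdot3^{-k}\},\qquad Z_k=I_k\setminus I_{k+1},$$
$$\chi_k(\xi)=\min\{1,\,3^k\operatorname{dist}(\xi,I_k^c)\},\qquad\zeta_k(\xi)=\min\{1,\,3^k\operatorname{dist}(\xi,Z_k^c)\}.$$
Each of the two components of $Z_k$ has length $4\cdot3^{-k}$, and $\zeta_k$ has mean $3/4$ on it. The functions $\zeta_k$ and $\chi_{k+1}$ are both at most $\chi_k$, and they are never both positive.

Fix a Lipschitz, non-negative, $1$-periodic function $b$ of mean $1$ that is positive exactly on $(0,\frac1{12})+\mathbb Z$. Put $b_k(\xi)=b(3^k\xi)$.

The column vector $U(\tau,\xi)$ starts at $0$ and passes through stages $k=k_0,\dots,N$. Stage $k$ consists of a first phase of length $9^{-k}$ and a second phase of length $9^{-k}/8$. During stage $k$,
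$$\partial_\tau U=-\frac83\sum_{l=k_0}^{k-1}3^l\zeta_l\phi_l\ +\ 3^k\chi_k\cdot\begin{cases}\frac34b_k\phi_k-\frac{11}{12}\phi_k^-&\text{(first phase)},\\[2pt](4-6b_k)\,\phi_k&\text{(second phase)}.\end{cases}\tag{3}$$
Write $U=\sum_la_l\phi_l$.

**Claim 5.3.** *Each $a_l$ is non-negative and vanishes outside $I_l$. Once stage $l$ is complete, $a_l\ge\frac183^{-l}\chi_l$. Moreover, $\|\partial_\xi U\|_\infty\le C$ at all times.*

*Proof.* During stage $l$, the coefficient $a_l$ moves linearly from $0$ to $\frac343^{-l}b_l\chi_l$, and then linearly to $\frac123^{-l}\chi_l$. The later stages have total length at most $\frac9{64}9^{-l}$. So from then on,
$$a_l=3^{-l}\big(\tfrac12\chi_l-\mu\chi_{l+1}-\nu\zeta_l\big)\qquad\text{with}\quad0\le\mu\le\tfrac{11}{36},\quad0\le\nu\le\tfrac38 .$$
This proves the first two assertions.

These formulas also show that every $a_l$ is $O(1)$-Lipschitz in $\xi$. After stage $l$, its derivative vanishes almost everywhere outside $Z_l\cup Z_{l+1}$. So at almost every $\xi$, at most three coefficients have a nonzero derivative. ∎

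During stage $k$, define
$$\mathcal G(\tau,\xi)=\begin{cases}0&\text{if }\xi\notin I_{k_0},\\ \gamma_l&\text{if }\xi\in Z_l\text{ with }k_0\le l<k,\\ \tilde\gamma_k&\text{if }\xi\in I_k\text{ and }b_k(\xi)=0,\text{ in the first phase},\\ \gamma_k&\text{for all other }\xi\in I_k.\end{cases}$$
Claims 5.2 and 5.3 give $\mathcal G\in\partial v(U)$. The pressure has to supply $W=\partial_\tau U+L\mathcal G$, which does not change within a phase.

**Claim 5.4.** *For every $\xi$, we have $\|\int_{-\infty}^\xi W\|_\infty\le C$. Each entry of $W$ has total variation $O(R^2)$ in $\xi$.*

*Proof.* Consider stage $k$. On $Z_l$ with $l<k$, we have $W=3^l(2-\frac83\zeta_l)\phi_l$. Its integral over each component is zero, and its partial integrals are $O(1)$.

On $I_k$ we have $\|W\|_\infty=O(3^k)$. The part where $\chi_k<1$ has length $2\cdot3^{-k}$, so it contributes $O(1)$. Where $\chi_k=1$, the function $W$ has period $3^{-k}$. Its mean in the first phase is
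$$3^k\Big[\big(\tfrac34+\tfrac2{12}-\tfrac{11}{12}\big)\phi_k+\big(-\tfrac{11}{12}+\tfrac{11}{12}\big)\phi_k^-\Big]=0 .$$
Its mean in the second phase is $3^k(4-6+2)\phi_k=0$. Thus only an incomplete period contributes, and it contributes $O(1)$.

Finally, $I_k$ contains $O(3^k)$ periods, each with variation $O(3^k)$, and $Z_l$ contributes variation $O(3^l)$. ∎

*Proof of Lemma 5.1.* Let $\tau_{\rm end}\le2\cdot9^{-k_0}$ be the total duration. Put $\xi_i=(i/L-\frac12)/\alpha$ and $\tau(s)=\tau_{\rm end}+s/(\alpha^2L)$. Define column $i$ of the three objects by
$$u(s)(i)=\alpha^2U(\tau(s),\xi_i),\qquad\Gamma(s)(i)=\mathcal G(\tau(s),\xi_i),\qquad P(s)(i)=-\frac1L\sum_{1\le i'\le i}W(\tau(s),\xi_{i'}),$$
and set them to zero when $\tau(s)<0$. For $\alpha<1/14$, properties (a) and (c) hold by construction, and $u$ vanishes in the boundary columns.

By Claim 5.3, the horizontal increments of $u$ are at most $C\alpha/L$. The pressure is a Riemann sum, so Claim 5.4 gives $\|P\|_\infty\le C\alpha+O(R^2/L)$. This proves (b) when $\alpha$ is a small constant and $N$ is large.

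For (d), let every column of $\gamma$ be $\gamma_N$. By (2), column $i$ contributes $\alpha^2\sum_l2\cdot3^la_l\ge0$ to $\langle\gamma,u\rangle$. If $|s|\le\alpha^29^{-k}L$, then stages $k_0,\dots,k-1$ are complete. At least $\alpha L$ columns have $|\xi_i|\le1$, and by Claim 5.3 each of them contributes at least $\alpha^2(k-k_0)/4$. ∎

## 6 Lower bound on the final iterate, square grid

The results for the grid rest on the following theorem.

**Theorem 6.1.** *Let $\eta>0$ be at most a small absolute constant $\eta_0$, let $0\le\lambda\le\eta$, and let $\Lambda\ge1$. Suppose that the last $T'\ge\eta^{-2}/\Lambda$ step sizes lie in $[\eta,2\eta]$. Then there are $L=\Theta(1/\eta)$, a minimizer $x_1$ of $f_L$, and a run on $f_L+\frac\lambda2\|\cdot-x_1\|^2$ such that every convex combination $\bar x$ of the last $K$ iterates satisfies*
$$f_L(\bar x)-f_L^*\ \ge\ cL\big(\log(\eta^{-2}/K)-C\log(2\Lambda)\big).$$

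Theorem 3.1 is the case $\eta=1/(4\sqrt T)$, $\lambda=0$, $\Lambda=32$. Theorem 3.2 is the case $\eta=1/(\lambda T)$, $\Lambda=2$, $K=1$. In both cases $T'=\lceil T/2\rceil$.

**Parameters.** Asymptotic notation in this section refers to $\eta\to0$. Let $N$ be the largest integer with $R=2\cdot3^N\le\eta^{-1/12}$. Put $M=1000$, and let $L$ be a multiple of $MR$ in $[2M/\eta,3M/\eta]$. Put
$$B=L/M,\qquad h=1/(B+1)\in[\eta/4,\eta/2],\qquad k_0=\lceil\log_9\Lambda\rceil+4 .$$
If $k_0>N$, then the claimed bound is negative for a suitable $C$. Otherwise, take the flow of Lemma 5.1.

Let $s_t=-\sum_{t'=t}^T\eta_{t'}$, and let $t_0$ be the last index with $s_{t_0}\le-9^{-k_0}L$. Since $9^{-k_0}L\le T'\eta$, this index exists and all step sizes from $t_0$ on lie in $[\eta,2\eta]$. There are $O(L^2)$ such steps.

### 6.1 Staircases

For $1\le\ell\le B$, *block* $\ell$ consists of the columns in $((\ell-1)M,\ell M]$. Let $x_1=\ell h$ on block $\ell$. This point minimizes $f_L$.

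A row $z(0),\dots,z(L+1)$ is a *staircase* if it has integer breakpoints $0\le\beta_0<\dots<\beta_B\le L$, with $|\beta_\ell-\ell M|\le2$, and takes a constant value $y_\ell$ on each *tread* $(\beta_{\ell-1},\beta_\ell]$. Tread $0$ is $[0,\beta_0]$ and has value $y_0=0$. Tread $B+1$ is $(\beta_B,L+1]$ and has value $y_{B+1}=1$. The staircase is *regular* if $y_{\ell+1}-y_\ell\in[0.9h,1.1h]$ for $0\le\ell\le B$.

A pressure $\pi$ is *admissible* if $0\le\pi\le4h$ and $\pi$ vanishes at every breakpoint. In that case the numbers $1-\pi(i)/\eta_t$ are valid signs for the horizontal edges of a regular staircase, because $4h\le2\eta_t$. These signs move the row by exactly $\nabla\pi$.

**Lemma 6.2 (Left move).** *Let $z$ be a regular staircase with $\beta_B=L$, and let $\|w\|_\infty\le h/M^2$. Put $q_0=\beta_0$, and let $q_1,\dots,q_B\in\{1,2\}$ satisfy $\beta_\ell-q_\ell\ge\ell M-2$. Then there is an admissible $\pi$ such that $z'=z+w+\nabla\pi$ is a staircase with breakpoints $\beta_\ell-q_\ell$. Each tread value changes by at most $3h/M$, and*
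$$0.85\,q_\ell h\ \le\ \pi(\beta_\ell-q_\ell)\ \le\ 1.15\,q_\ell h\qquad(0\le\ell\le B).$$

*Proof.* The new tread values will be $y_\ell-\delta_\ell$, with $\delta_0=\delta_{B+1}=0$. Let $n_\ell\in[M-4,M+4]$ be the length of tread $\ell$. For $\ell=B,\dots,1$, define $\delta_\ell$ by
$$(n_\ell-q_\ell)\,\delta_\ell=q_\ell\,(y_{\ell+1}-y_\ell-\delta_{\ell+1})-\sum_{i\in\text{tread }\ell}w(i).$$
Downward induction gives $h/(2M)\le\delta_\ell\le3h/M$. This determines $z'$, and the displayed equation says that $z'-z-w$ sums to zero on each old tread $\ell\in\{1,\dots,B\}$.

For $i$ in the old tread $\ell\le B$, put
$$\pi(i)=\sum_{i<i'\le\beta_\ell}(z'-z-w)(i').$$
Then $\pi$ vanishes at the old breakpoints, and $\nabla\pi=z'-z-w$. On the last $q_\ell$ sites of the tread, the summands lie in $[0.85h,1.15h]$. On its other non-terminal sites they equal $-\delta_\ell-w(i')<0$. So, read from right to left, $\pi$ rises from $0$ to the stated value, which is at most $2.3h$. If $\ell\ge1$, it then decreases to $0$. Hence $\pi$ is admissible. ∎

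Reflecting by $z(i)\mapsto1-z(L+1-i)$ gives a *right move*. It requires $\beta_0=0$ and shifts $\beta_\ell$ to $\beta_\ell+q_\ell$, where $q_B=L-\beta_B$ and $q_0,\dots,q_{B-1}\in\{1,2\}$.

### 6.2 The subgradient oracle

Before step $t_0$ the oracle returns $0$. From then on, $x_t$ will be strip-constant and its rows will be regular staircases.

**Vertical edges.** An edge between two strips receives its true sign, or $0$ if it is tied. Assign the sign $0$ to the top and bottom borders of the grid. Inside a strip all vertical edges are tied, and we interpolate the signs linearly. The result is a strip-constant $\Gamma_t\in\partial v(x_t)$ with $\|\Gamma_t\|_\infty\le2R/L$. The update becomes
$$x_{t+1}=x_t+w_t+\nabla\pi_t,\qquad w_t=-\eta_t\Gamma_t-\lambda\eta_t(x_t-x_1). \tag{4}$$
Since $\|w_t\|_\infty=o(h)$, Lemma 6.2 applies. The projection does nothing, because the rows remain non-decreasing from $0$ to $1$.

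**The target pressure.** Let $\mathsf S$ be the orthogonal projection of each row onto the span of the vectors $i\mapsto\sin(\pi ai/(L+1))$, for $1\le a\le R^3$. Set $e_{t_0}=0$, and define
$$A_t=\int_{s_t}^{s_{t+1}}(\Gamma(s)-\Gamma_t)\,ds,\qquad e_{t+1}=e_t+\mathsf SA_t,$$
$$\pi_t^\circ=0.7h+\int_{s_t}^{s_{t+1}}P(s)\,ds+\Sigma\big[(I-\mathsf S)A_t-\lambda\eta_t(x_t-x_1)\big].$$
The last term cancels the regularizer and the rough part of the deviation $A_t$. Let $d_t=\sum_{t_0\le t'<t}(\pi_{t'}-\pi_{t'}^\circ)$ be the accumulated discrepancy. By (4) and Lemma 5.1(a),
$$x_t=x_1+u(s_t)+e_t+\nabla d_t. \tag{5}$$

**Horizontal edges.** We alternate left and right moves, beginning with a left move. Each breakpoint $\ell\ge1$ *leaves* its home $\ell M$ on a left move and *returns* on the next right move. Breakpoint $0$ stays in place on the first step. After that it leaves on right moves and returns on left moves. These conventions meet the requirements of both moves.

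When breakpoint $\ell$ of a row leaves at step $t$, we choose $q_\ell=2$ if $d_t(\ell M)\le0$ in that row, and $q_\ell=1$ otherwise. Rows in the same strip are treated identically.

**Claim 6.3.** *As long as every $\pi_t^\circ$ takes values in $[0.6h,0.8h]$, we have $|d_t(\ell M)|\le2h$ for all $\ell$.*

*Proof.* The pressure at $\ell M$ is $0$ when the breakpoint leaves, and lies in $[0.85q_\ell h,1.15q_\ell h]$ when it returns. Over these two steps, the discrepancy rises by between $0.1h$ and $1.1h$ if $q_\ell=2$. It falls by between $0.05h$ and $0.75h$ if $q_\ell=1$. Its absolute value is at most $0.8h$ at the first departure. It is therefore at most $1.1h$ at every departure, and at most $1.9h$ in between. ∎

### 6.3 The iterates follow the flow

Extend $e_t$ by zero to columns $0$ and $L+1$.

**Lemma 6.4.** *For $t_0\le t\le T+1$:*

1. *Every row of $x_t$ is a regular staircase.*
2. *$\|x_t-x_1-u(s_t)-e_t\|_\infty\le2h$.*
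3. *$\|e_t\|^2=O(RL)$, and horizontally adjacent entries of $e_t$ differ by at most $\varepsilon/L$.*

*Proof.* All three statements hold at $t_0$. Assume that they hold up to time $t$.

*The target is in range.* We have $\|A_t\|_\infty\le6\eta R/L$. By Claim A.1,
$$\|\Sigma(I-\mathsf S)A_t\|_\infty\le12\eta R^{-1/2}=o(h).$$
The integral of $P$ is at most $2\eta\varepsilon\le8\varepsilon h$ in absolute value. Statements 2 and 3, together with Lemma 5.1(b), give $\|x_t-x_1\|_\infty\le3\varepsilon$. So the regularizer contributes at most $L\cdot2\eta^2\cdot3\varepsilon\le72M\varepsilon h<0.01h$. Thus $\pi_t^\circ$ takes values in $[0.6h,0.8h]$. The same holds for the earlier targets, so Claim 6.3 applies to $d_{t+1}$.

*Statement 3.* The columns of $x_1$ are constant, so $\Gamma_t\in\partial v(x_t-x_1)$. For $s\in[s_t,s_{t+1}]$, monotonicity of $\partial v$ gives
$$\langle\Gamma(s)-\Gamma_t,\ x_t-x_1-u(s)\rangle\le0 .$$
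Also $\|u(s)-u(s_t)\|_\infty\le2\eta(R/L+2\varepsilon)\le h$. Hence the second argument differs from $e_t$ by at most $3h$ in each entry. Integrating over $s$,
$$\langle A_t,e_t\rangle\le L^2\cdot\frac{6\eta R}{L}\cdot3h=O(R/L).$$
Since $\mathsf Se_t=e_t$ and $\|A_t\|^2=O(R^2/L^2)$, it follows that $\|e_{t+1}\|^2\le\|e_t\|^2+O(R/L)$. Summing over $O(L^2)$ steps gives $\|e_{t+1}\|^2=O(RL)$.

Each row is repeated $L/R$ times, so each row of $e_{t+1}$ has norm $O(R)$. By Claim A.1 and $R\le L^{1/12}$, its increments are $O(R^{11/2}L^{-3/2})=o(1/L)$.

*Statements 1 and 2.* Fix a row. By Lemma 6.2, this row of $x_{t+1}$ is a staircase whose consecutive values $y_\ell$ differ by at most $1.11h$. At most four sites of block $\ell$ lie outside tread $\ell$. So the mean of $x_{t+1}$ on that block is within $5h/M$ of $y_\ell$. The mean of $\nabla d_{t+1}$ on the block telescopes, and has absolute value at most $4h/M$.

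Let $\psi=u(s_{t+1})+e_{t+1}$, and let $\psi_\ell$ be its mean on block $\ell$, with $\psi_0=\psi_{B+1}=0$. Then (5) gives
$$|y_\ell-\ell h-\psi_\ell|\le9h/M .$$
The increments of $\psi$ are at most $2\varepsilon/L$, and $M/L\le2h$. Therefore $|\psi_{\ell+1}-\psi_\ell|\le4\varepsilon h$, and $|\psi-\psi_\ell|\le4\varepsilon h$ on block $\ell$. It follows that $|y_{\ell+1}-y_\ell-h|\le0.02h$, which is statement 1. Every entry of $x_{t+1}$ on block $\ell$ is within $1.11h$ of $y_\ell$, which gives statement 2. ∎

*Proof of Theorem 6.1.* Take $\gamma$ from Lemma 5.1(d). Then $\langle\gamma,x_1\rangle=0$, $\|\gamma\|\le R$ and $\|\gamma\|_1\le RL$. By Lemma 6.4,
$$\langle\gamma,x_t\rangle\ \ge\ \langle\gamma,u(s_t)\rangle-O(R\sqrt{RL})-2hRL\ =\ \langle\gamma,u(s_t)\rangle-o(L).$$

We may assume $K\le\eta^{-2}$. Let $k$ be the largest integer with $k\le N$ and $2\eta K\le\alpha^29^{-k}L$. Then
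$$k\ge\tfrac1{12}\log_9(\eta^{-2}/K)-O(1).$$
If $k<k_0$, the claimed bound is negative for a suitable $C$. Otherwise, each of the last $K$ iterates has $t\ge t_0$ and $|s_t|\le\alpha^29^{-k}L$. Hence
$$\langle\gamma,x_t\rangle\ge\tfrac14\alpha^3L(k-k_0)-o(L).$$
By linearity the same bound holds for $\bar x$, and (1) completes the proof. ∎

## 7 Lower bound on the final iterate, without ties

This section proves Theorem 3.4. Let $N$ be the largest integer for which $L:=R^3\le T^{1/40}$, so that $N=\Theta(\log T)$. Put
$$M=\lfloor T/(4L^2)\rfloor,\qquad\kappa=T^{-3/4},\qquad X=3\kappa T,\qquad G=4L,\qquad D=4L\sqrt T .$$
Note that $1/M=o(\kappa)$. The theorem is invariant under translating and rescaling $x$, so we work in $[-X,X]^n$ with the terminals at $\pm X$. The standard step sizes are $\eta_t=\sqrt{T/t}$. As before, let $s_t=-\sum_{t'=t}^T\eta_{t'}$, and note that $s_1\ge-2T$.

Take the flow of Lemma 5.1 with $k_0=0$, and rescale it:
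$$\hat u(s)=L\,u\big(\tfrac s{ML}\big),\qquad\hat\Gamma(s)=\Gamma\big(\tfrac s{ML}\big),\qquad\hat P(s)=P\big(\tfrac s{ML}\big).$$
Then $M\frac{d}{ds}\hat u=-\hat\Gamma+\nabla\hat P$ and $\hat\Gamma\in\partial v(\hat u)$. This flow starts at a time $s_\circ\ge-T/4$. From the step containing $s_\circ$ onward, we have $1\le\eta_t\le2$ and $0\le\eta_t-\eta_{t+1}=O(1/T)$.

### 7.1 The graph

There are three kinds of non-terminal vertices.

- **Hubs.** There is a hub $(i,j)$ for $0\le i\le L+1$ and $1\le j\le L$. It consists of $M$ vertices if $1\le i\le L$ (an *inner* hub), and of $T^2$ vertices otherwise. Its vertices will always share one value $y(i,j)$, which is initially $y^\circ(i,j)=i/2$.
- **Shuttles.** Between the hubs with values $y^-=y(i,j)$ and $y^+=y(i+1,j)$ there is a single vertex. Its value $z$ is initially $i/2+1/4$. Its *program* is the step function $p(s)$ that equals $\frac18+\hat P(s)(i,j)$ on $[s_\circ,0)$ and $0$ elsewhere.
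- **Messengers.** For each jump of each program, of size $\Delta$ at time $s^*$, there is a single vertex. Let $\varsigma=\operatorname{sgn}\Delta$. Its value $m$ is initially $\varsigma(L+\kappa(s^*-s_1))$.

Each shuttle has $O(N)$ messengers. Their jumps satisfy $|\Delta|\le1/4$ and sum to zero. The objective is
$$f=v(y)+\sum_{\text{shuttles}}\Big[(1+\kappa)(y^--z)_++(z-y^+)_++\kappa\sum_{\text{its messengers}}\big(\varsigma m+|\Delta|\,(\varsigma(z-m))_+\big)\Big]. \tag{6}$$
Here $v$ involves only the inner hubs. A term that involves hubs stands for its average over all choices of one vertex from each of those hubs. Thus the force on a hub is shared equally by its vertices.

We have $a_+=(|a|+a)/2$, and on the box a linear term is an edge to a terminal, up to a constant. So (6) is a cut objective plus a constant. The graph has $O(LT^2)\le T^3$ vertices. Each of the $L(L+1)$ shuttles has partial derivative at most $2$ in absolute value. All other vertices together contribute $o(1)$ to the squared norm of a subgradient. Hence $f$ is $G$-Lipschitz.

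**Claim 7.1.** *Moving each messenger from its initial value to $-\varsigma X$ gives a minimizer. Moreover, $f-f^*\ge v(y)$ throughout the box.*

*Proof.* A messenger's term in the inner sum is at least
$$\Delta z+(1-|\Delta|)\varsigma m\ \ge\ \Delta z-(1-|\Delta|)X,$$
with equality at $m=-\varsigma X$. The terms $\Delta z$ cancel for each shuttle. All other terms of (6) are non-negative and vanish at the initial point. ∎

We analyze the iteration without projection, and check at the end that it stays in the interior of $\mathcal X$.

To define $x_1$, perturb the initial value of each hub, shuttle and messenger by at most $T^{-2}$. Until a tie occurs, $x_t-x_1$ belongs to a fixed finite set. No edge joins two vertices of the same hub. So the perturbations that lead to a tie by time $T+1$ lie in finitely many hyperplanes, and we choose one outside them.

### 7.2 The iterates follow the flow

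Let $\theta_t^-$ and $\theta_t^+$ be the indicators of $z_t<y_t^-$ and $z_t>y_t^+$. Let $p_t$ be the sum of the jumps of those messengers that have $\varsigma(z_t-m_t)>0$. Then
$$z_{t+1}=z_t+\eta_t\big((1+\kappa)\theta_t^--\theta_t^+-\kappa p_t\big). \tag{7}$$
The shuttle exerts the force $-(1+\kappa)\theta_t^-$ on its lower hub and the force $\theta_t^+$ on its upper hub. An inner hub moves by $O(\eta_t/M)$ per step. An outer hub moves by $O(1/T)$ in the entire run.

We prove by induction on $t$ that
$$\|y_t-y^\circ-\hat u(s_t)\|_\infty\le1/100. \tag{8}$$
By Lemma 5.1(b), this implies $y_t^+-y_t^-\in[0.47,0.53]$.

**Lemma 7.2.** *Suppose that (8) holds up to time $t\le T$. Then, for each shuttle and for both choices of sign,*
$$\sum_{t'\le t}\eta_{t'}\theta_{t'}^\pm=\int_{s_1}^{s_{t+1}}p(s)\,ds+O(L^2/\kappa).$$

*Proof.* We describe the messengers and the shuttle together, by induction on the step $t'$. The description keeps the shuttle within distance $3$ of its hubs, and hence inside $(-L+1,L-1)$.

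A messenger approaches this interval at speed $\kappa$ and does not enter it before time $s^*$. Its speed is always at least $3\kappa/4$, so it has passed through by time $s^*+O(L/\kappa)$. These windows are disjoint, since the phases have length $\Omega(T/R^2)$. Outside the windows, $p_{t'}=p(s_{t'})$. Inside a window, $p_{t'}$ is either the old or the new value of $p$. In particular $0\le p_{t'}\le1/4$, and $p_{t'}\ge1/9$ after the first window.

Put $r_{t'}=z_{t'}-y_{t'}^-$. Before time $s_\circ$ the shuttle is stationary, and $r_{t'}\in[0.23,0.27]$. After that, while the shuttle is between its hubs, each step changes $r$ by $-\eta_{t'}\kappa p_{t'}+O(1/M)$. This change is negative after the first window. The positive changes during that window add up to $o(1)$. So the shuttle can leave the gap only downward, reaching $r_{t'}\in[-\kappa,0)$.

When that happens, (7) gives $r_{t'+1}\ge1-o(1)$, so the shuttle is above its upper hub. One step later,
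$$r_{t'+2}-r_{t'}=\kappa\big(\eta_{t'}-\eta_{t'}p_{t'}-\eta_{t'+1}p_{t'+1}\big)+(\eta_{t'}-\eta_{t'+1})+O(1/M)\ \in\ [0,3\kappa].$$
Thus $r_{t'+2}\in[-\kappa,3\kappa]$, and the description repeats.

We conclude that $\theta_{t'+1}^+=\theta_{t'}^-$. Since the step sizes are decreasing and are at most $2$ at these steps, $\sum_{t'\le t}\eta_{t'}(\theta_{t'}^--\theta_{t'}^+)=O(1)$. Summing (7) and using $|z_{t+1}-z_1|=O(L)$ gives
$$\kappa\sum_{t'\le t}\eta_{t'}\theta_{t'}^-=\kappa\sum_{t'\le t}\eta_{t'}p_{t'}+O(L).$$
Because there are $O(N)$ windows, $\sum_{t'\le t}\eta_{t'}p_{t'}$ differs from $\int p$ by $O(NL/\kappa)$. ∎

*Proof of Theorem 3.4.* Let $\Gamma_t\in\partial v(y_t)$ be the gradient of the vertical part, so that $\|\Gamma_t\|_\infty\le2$. Define
$$e_1=0,\qquad e_{t+1}=e_t+\frac1M\int_{s_t}^{s_{t+1}}(\hat\Gamma(s)-\Gamma_t)\,ds .$$

Assume (8) up to time $t$, and sum the forces on an inner hub. The constants $\frac18$ in the two adjacent programs cancel, and the factor $1+\kappa$ contributes only $O(\kappa T)$. By Lemma 7.2, for every $t'\le t+1$,
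$$\|y_{t'}-y^\circ-\hat u(s_{t'})-e_{t'}\|_\infty=O(\delta),\qquad\text{where}\quad\delta=\frac{L^2}{\kappa M}=O(L^4T^{-1/4}).$$
Within one step, $\hat u$ changes by $O(1/M)=O(\delta)$ in each entry. Using monotonicity of $\partial v$ as in Lemma 6.4, we obtain, for $t'\le t$,
$$\|e_{t'+1}\|^2\le\|e_{t'}\|^2+O(L^2\delta\,\eta_{t'}/M)+O(L^2\eta_{t'}^2/M^2).$$
We have $\sum\eta_{t'}\le2T$ and $\sum\eta_{t'}^2=O(T\log T)$. Therefore
$$\|e_{t+1}\|^2=O(L^8T^{-1/4})+O(L^6\log(T)/T)=o(1).$$
This proves (8) at time $t+1$.

All coordinates stay in $(-X,X)$. The inner hubs contribute at most $ML^2(\varepsilon L+1)^2\le TL^2$ to $\|x_t-x_1\|^2$, and all other vertices contribute $O(NL^2X^2)=o(TL^2)$. So the iterates stay in the interior of $\mathcal X$. The same estimate shows that $\mathcal X$ contains the minimizer of Claim 7.1.

Finally, Claim 7.1, (8) and Lemma 5.1(d) give
$$f(x_{T+1})-f^*\ \ge\ \langle\gamma,y_{T+1}\rangle\ \ge\ \tfrac14\alpha^3L^2N-RL/100 .$$
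Since $DG/\sqrt T=16L^2$ and $N=\Theta(\log T)$, the theorem follows. ∎

## Appendix A: Standard results

**Claim A.1.** *Let $1\le Q\le L$, and let $\mathsf S$ project $\mathbb R^L$ onto the first $Q$ sine modes. For every $z\in\mathbb R^L$,*
$$\|\Sigma(I-\mathsf S)z\|_\infty\le\frac{2L}{\sqrt Q}\,\|z\|_\infty,\qquad|\mathsf Sz(i+1)-\mathsf Sz(i)|\le5\Big(\frac QL\Big)^{3/2}\|z\|\quad(0\le i\le L).$$

*Proof.* The vectors $\omega_a(i)=\sqrt{2/(L+1)}\,\sin(\pi ai/(L+1))$, for $1\le a\le L$, form an orthonormal basis and vanish at $0$ and $L+1$. Partial sums of $\sin(\theta i)$ are at most $1/\sin(\theta/2)$ in absolute value, so $\|\Sigma\omega_a\|_\infty\le\sqrt{2(L+1)}/a$. The increments of $\omega_a$ are at most $\sqrt2\,\pi a\,L^{-3/2}$. Expand $z$ in this basis and apply Cauchy–Schwarz, using $\sum_{a>Q}a^{-2}\le1/Q$ and $\sum_{a\le Q}a^2\le Q^3$. ∎

## Appendix B: Omitted proofs

### B.1 Proof of Theorem 3.3

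Put $\rho_T=1/\sqrt{T\log T}$. We treat short and long steps separately.

**Claim B.1.** *If $\sum_{t\le T}\eta_t\le S$ and $S\ge1$, then $\mathcal E_T\ge c/S$.*

*Proof.* Let $L=8\lceil S\rceil$, and let every column of $x_t$ be $\frac12+a_t\phi_0$, with $a_1=\frac12$. Give each horizontal edge the sign $1$, and use the subgradient $2\phi_0/L$ in each column. Then $a_{t+1}=a_t-2\eta_t/L$, so $a_{T+1}\ge1/4$. The final error is $2La_{T+1}\ge L/2$. ∎

**Claim B.2.** *If $\eta_T\ge\rho_T$, and $\eta_t\in[\eta_T,2\eta_T]$ for $T/2\le t\le T$, then $\mathcal E_T\ge c\sqrt{\log(T)/T}$.*

*Proof.* Write $\eta=\eta_T$. Suppose first that $\eta>\eta_0$. Take $L=2$, and wait at the constant array $\frac12$ until the last step. Then give every edge the sign $1$. The error becomes $2\min\{2\eta,1\}=\Omega(1)$.

Otherwise, apply Theorem 6.1 with $\lambda=0$, $K=1$ and $\Lambda=\max\{1,2\eta^{-2}/T\}$. If $\Lambda>1$, then $\eta^{-2}\ge T/2$ and $\Lambda\le2\log T$. So, for small $\eta_0$ and large $T$,
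$$\mathcal E_T\ \ge\ c\,\eta\log(1/\eta)\ \ge\ c\,\rho_T\log(1/\rho_T). \qquad∎$$

For a constant step size $\eta$, use Claim B.1 with $S=T\rho_T$ if $\eta\le\rho_T$, and Claim B.2 otherwise.

Now consider a non-increasing schedule, and let $T$ range over powers of two. If $\eta_T\le\rho_T$ for all large such $T$, then $\sum_{t\le T}\eta_t\le CT\rho_T$ eventually, and Claim B.1 applies.

Otherwise there are arbitrarily large $T$ with $\eta_T>\rho_T$. For each of them, let $T^*\le T$ be a power of two that maximizes $T^*\eta_{T^*}$. Then $T^*\eta_{T^*}\ge T\rho_T$, which forces $T^*\to\infty$ and $\eta_{T^*}\ge\rho_{T^*}$. Maximality also gives $\eta_{T^*/2}\le2\eta_{T^*}$. So Claim B.2 applies at each $T^*$. ∎

### B.2 Proof of Proposition 3.5

Let $y_t$ be the difference across a fixed edge. Each non-terminal endpoint has only one other edge. So if $y_t>0$, the difference after the step, before projection, lies in $[y_t-4\eta_t,y_t]$. The case $y_t<0$ is symmetric. If $y_t=0$, the new difference is at most $4\eta_t$ in absolute value. Projection onto the cube does not increase absolute differences. Thus
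$$|y_{t+1}|\le\max\{|y_t|,4\eta_t\}.$$
Summing over the edges gives $f(x_{T+1})\le f(x_t)+4(n+1)\eta_t$ for every $t\le T$.

The usual telescoping of $\|x_t-x^*\|^2$ over $T/2\le t\le T$ shows that some iterate in this range has error at most
$$\frac{D^2+G^2\sum\eta_t^2}{2\sum\eta_t}=O(DG/\sqrt T).$$
For that iterate, also $4(n+1)\eta_t=O(DG/\sqrt T)$. ∎
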